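# The Nishimori Line of Approximate Survey Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate message passing (AMP) is Bayes-optimal on the Nishimori line of the planted Sherrington–Kirkpatrick (SK) model. We ask whether approximate survey propagation (ASP), its replica symmetry breaking generalization, has a Nishimori line of its own. It does: the SK model with disorder reweighted by $\mathcal Z^s$, where $\mathcal Z$ is the partition function and $s>0$ the Parisi parameter. We show that this ensemble is a spiked matrix model of real rank $s$, through an identity that is exact at finite size, and we deduce its state evolution. With arbitrarily weak side information, ASP satisfies $M=Q$ at every iteration, is optimal among first-order methods, and meets no hard phase. For $s>1$, and for $s<1$ when the type II stability eigenvalue is nonnegative, it converges to the true Gibbs magnetizations, and its surveys are their conditional laws. In the remaining region the optimal algorithm is a version of ASP with further symmetry breaking, and no first-order method computes the magnetizations.

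## I. Introduction

### A. General motivation

Antenucci, Krzakala, Urbani and Zdeborová [1] derived ASP by writing belief propagation for $s$ real replicas and letting $s$ be a real number. They ran it on rank-one data with a mismatched noise level, treating $s$ as a tuning parameter. Their numerical errors were best when the overlap $M$ with the signal equalled the self-overlap $Q$.

For AMP, the identity $M=Q$ needs no tuning. It follows from Bayes' rule on the data model to which the algorithm is matched. This suggests a question: **to which data is ASP matched?** For integer $s$ one can plant $s$ signals. But ASP is mostly used with $0<s<1$, and one cannot plant a fraction of a signal.

We answer the question for real $s>0$. The matched data are exponentially rare under the Gaussian law, and for non-integer $s$ they come with no decomposition into signal and noise. The existing state evolution theorems therefore do not apply. Our main technical contribution is a state evolution for these data, jointly with a Gibbs sample (Theorem 1). It holds at all temperatures, including in the replica symmetry breaking (RSB) phase. We use it to prove that ASP is optimal at each iteration (Theorem 2) and to determine exactly when it computes the magnetizations (Theorem 3).

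### B. The rank-$s$ model and Bayesian setting

Fix $\beta,\varepsilon,s>0$. Under $\mathbb P$, let $A$ be an $N\times N$ GOE matrix, with variance $1/N$ off the diagonal and $2/N$ on it. Let $h\sim\mathcal N(0,\varepsilon I_N)$ be independent of $A$. For $\sigma\in\{\pm1\}^N$ put

$$
H(\sigma)=\frac\beta2\sigma^\top A\sigma+h\cdot\sigma,\qquad \mathcal Z=2^{-N}\sum_\sigma e^{H(\sigma)},\qquad \frac{d\mathbb P_s}{d\mathbb P}=\frac{\mathcal Z^s}{\mathbb E\mathcal Z^s}.
$$

In the *rank-$s$ model* the data $(A,h)$ are drawn from $\mathbb P_s$, and the signal $\sigma$ is drawn from the Gibbs measure $\langle\cdot\rangle$ of $H$. The posterior is thus the same for every $s$, and only the law of the data changes. The field $h$ is side information that breaks the sign symmetry, and $\varepsilon$ may be arbitrarily small.

For integer $s$, a Gaussian shift gives

$$
A=A'+\frac\beta N\sum_{a=1}^s\sigma^a(\sigma^a)^\top,\qquad h=h'+\varepsilon\sum_{a=1}^s\sigma^a, \tag{1}
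$$

with $(A',h')\sim\mathbb P$ independent of the (correlated) signals $\sigma^a$. Their joint posterior is the replicated measure of [1]. The case $s=1$ is the usual Nishimori line [4], and we assume $s\ne1$ from now on.

We write $\operatorname{av}(y)=N^{-1}\sum_iy_i$ and $R_{ab}=\operatorname{av}(\sigma^a\sigma^b)$. Functions act on vectors coordinatewise, and $W$ is a standard Gaussian variable.

### C. Partially annealed SK model and related work

In physics $\mathbb P_s$ is the partially annealed ensemble [5, 6]. Foini and Kurchan [7] discuss how annealing mimics planting. The limit of $N^{-1}\log\mathbb E\mathcal Z^s$ was found by Talagrand [8], and for $s<1$ with general random fields by Chen, Guionnet, Ko, Lacroix-A-Chez-Toine and Mourrat [9]. Recent work relates it to free energy fluctuations [10] and to the TAP complexity [11]. To our knowledge, algorithms on $\mathbb P_s$ have not been analyzed for non-integer $s$.

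Later versions of ASP [2, 3] also treat $s$ as a free parameter. For typical SK disorder, Chen and Tang [14] showed that AMP converges to the magnetizations under an overlap concentration hypothesis. The algorithms of Montanari and of Sellke [15] follow the Parisi diffusion on typical disorder. There the algorithm inserts the drift, whereas here the drift comes from the data.

We borrow two arguments. The lower bound for first-order methods follows Celentano, Montanari and Wu [16]. For $s<1$, the absence of a hard phase rests on Lopatto's shape theorem for the Parisi equation [17].

## II. Properties of the rank-$s$ model

### A. Reminder of the Parisi formula

For a field $T$ and a variance $v\ge0$, the *survey average* of a function $f$ is

$$
[f]_{T,v}=\frac{\mathbb E\,(f\cosh^s)(T+\sqrt vW)}{\mathbb E\cosh^s(T+\sqrt vW)}.
$$

We parametrize the Parisi equation by the variance $\gamma\in[0,\bar\gamma]$, where $\bar\gamma=\varepsilon+\beta^2$:

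$$
\Phi_\gamma+\tfrac12\big(\Phi_{xx}+\zeta(\gamma)\Phi_x^2\big)=0. \tag{2}
$$

**The case $s<1$.** An *order parameter* is a nondecreasing right-continuous $\zeta:[0,\bar\gamma]\to[s,1]$ with $\zeta=s$ on $[0,\varepsilon)$ and $\zeta(\bar\gamma)=1$. Solve (2) with $\Phi(\bar\gamma,x)=\log\cosh x$. Theorem 2.1 of [9] states that, for i.i.d. fields of any law with all exponential moments,

$$
\lim_{N\to\infty}\frac{\log\mathbb E\mathcal Z^s}{sN}=\min_\zeta\Big\{\frac1s\log\mathbb Ee^{s\Phi(\varepsilon,h_1)}-\frac1{2\beta^2}\int_\varepsilon^{\bar\gamma}(\gamma-\varepsilon)\zeta(\gamma)\,d\gamma\Big\}. \tag{3}
$$

The functional is strictly convex. Let $\zeta$ be its minimizer for our Gaussian fields, and define $\gamma_*$ and $q$ by

$$\gamma_*=\inf\{\gamma:\zeta(\gamma)>s\}=\varepsilon+\beta^2q.$$

We call the model *one-step* if $\zeta=1$ on $[\gamma_*,\bar\gamma]$.

**The case $s>1$.** Let $q$ maximize

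$$
\mathcal P(r)=\frac1s\log\mathbb E\cosh^s\!\big(\sqrt{\varepsilon+\beta^2r}\,W\big)+\frac{\beta^2}4\big((1-r)^2-sr^2\big),\qquad r\in[0,1]. \tag{4}
$$

*We assume throughout that this maximizer is unique.* For given $(s,\beta)$ this excludes at most countably many $\varepsilon$ (Appendix A). Put $\gamma_*=\varepsilon+\beta^2q$ and solve (2) on $[0,\gamma_*]$ with $\zeta=s$ and $\Phi(\gamma_*,x)=\log\cosh x$. We call all these models one-step.

**The scalar process.** In both cases let $u=\Phi_x$ and, for a Brownian motion $B$,

$$
dX_\gamma=\zeta(\gamma)u(\gamma,X_\gamma)\,d\gamma+dB_\gamma,\qquad X_0=0,\qquad \Gamma(\gamma)=\mathbb Eu(\gamma,X_\gamma)^2.
$$

In a one-step model, $u(\gamma,x)=[\tanh]_{x,\gamma_*-\gamma}$ for $\gamma\le\gamma_*$.

We use the following standard facts; see [17, §2], or differentiate the explicit formula when $s>1$. The function $u$ is odd in $x$ and has bounded $x$-derivatives, with $|u|<1$ and $u_x>0$. The process $u(\gamma,X_\gamma)$ is a martingale, and

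$$
\Gamma'=\mathbb Eu_x^2,\qquad (\mathbb Eu_x)'=-\zeta\Gamma'. \tag{5}
$$

Write $X_*=X_{\gamma_*}$. On $[0,\gamma_*]$, the process $X$ is Brownian motion reweighted by $e^{s\Phi(\gamma_*,X_*)}$. Hence it is a Brownian bridge given $X_*$, and $X_\gamma$ has density

$$
p(\gamma,x)=(2\pi\gamma)^{-1/2}\exp\big(s\Phi(\gamma,x)-s\Phi(0,0)-x^2/2\gamma\big).
$$

By (5), $\chi=\mathbb E[u_x+su^2]$ is constant on this interval. Integration by parts against $p$ gives

$$
\mathbb E[X_\gamma u]=\gamma\chi,\qquad \mathbb EX_\gamma^2=\gamma+s\gamma^2\chi. \tag{6}
$$

Let $\sigma_*\in\{\pm1\}$ have conditional mean $u(\gamma_*,X_*)$ given $(X_\gamma)_{\gamma\le\gamma_*}$. Finally, put

$$F(\gamma)=\Gamma(\gamma)-(\gamma-\varepsilon)/\beta^2.$$

**Lemma 1.** *We have $0<q<1$ and $\Gamma(\gamma_*)=q$. If $s<1$, then also $F'(\gamma_*)\le0$. Conversely, for $s<1$, an order parameter with a single jump is the minimizer if its own function $F$ is nonnegative before the jump and nonpositive after it.*

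*Proof.* For $s>1$ we have $\mathcal P'(r)=\frac12\beta^2(s-1)\big([\tanh^2]_{0,\varepsilon+\beta^2r}-r\big)$. This is positive at $0$ and negative at $1$, so $q$ is an interior critical point.

For $s<1$, the derivative of the functional at $\zeta$ in the direction $\zeta'-\zeta$ is $\frac12\int_\varepsilon^{\bar\gamma}(\zeta'-\zeta)F$ [18]. Write $\zeta(\gamma)=s+(1-s)\nu([\varepsilon,\gamma])$ with $\nu$ a probability measure. By convexity, $\zeta$ is the minimizer exactly when $\nu$ is supported on the minimizers of $\gamma\mapsto\int_\gamma^{\bar\gamma}F$ over $[\varepsilon,\bar\gamma]$. This gives the converse. Since $F(\varepsilon)>0>F(\bar\gamma)$, these minimizers are interior, and they satisfy $F=0$ and $F'\le0$. ∎

### B. The law of the side information

The next statement is our only use of the free energy.

**Lemma 2.** *For polynomials $a,b$,*

$$\mathbb E_s\Big\langle\Big|\operatorname{av}\big(a(h)\sigma+b(h)\big)-\mathbb E\big[a(X_\varepsilon)\sigma_*+b(X_\varepsilon)\big]\Big|\Big\rangle\to0.$$

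*Proof.* First let $a,b$ be bounded and continuous. Put $Y=\sum_i(a(h_i)\sigma_i+b(h_i))$, and let $y_0$ be the claimed limit of $Y/N$. We claim that, as $\lambda\to0$,

$$
\limsup_N\frac1{sN}\log\mathbb E_s\big[\langle e^{\lambda Y}\rangle^s\big]\le\lambda y_0+o(\lambda). \tag{7}
$$

For $s>1$ this is proved in Appendix A. For $s<1$, apply (3) to the fields $h_i+\lambda a(h_i)$, with the law of $h_i$ reweighted by $e^{s\lambda b(h_i)}$. Use the unperturbed $\zeta$ as a trial function. This bounds the left side by

$$
\frac1s\log\mathbb E\exp\big\{s\Phi(\varepsilon,h_1+\lambda a(h_1))+s\lambda b(h_1)\big\}-\Phi(0,0),
$$

which vanishes at $\lambda=0$ and has derivative $y_0$ there.

For $\eta,\lambda>0$, the probability that $Y>N(y_0+\eta)$ is at most $\mathbb E_s[\langle e^{\lambda(Y-Ny_0-N\eta)}\rangle^s]$ if $s<1$, and at most its $1/s$-th power if $s>1$. By (7) it tends to zero for small $\lambda$. The same holds for $-Y$.

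Given all other data, $h_i$ has a Gaussian density multiplied by the exponential of an $s$-Lipschitz function. Its moments are therefore bounded uniformly in $N$, and truncation extends the result to polynomials. ∎

## III. State evolution at real rank

### A. The replica trick at finite size

For an integer $n\ge0$, define an auxiliary model. Draw data from $\mathbb P_s$, draw independent replicas $\sigma^1,\dots,\sigma^n$ from their Gibbs measure, and discard the data. Then build new data $(A,h)$ by (1), with $n$ terms and fresh noise. We write $\mathbb E^{(n)}$ for the expectation in this ordinary rank-$n$ spiked model.

**Lemma 3.** *Let $J(A,h;\sigma^1,\dots,\sigma^r)$ be a polynomial of degree at most $\kappa$ in $(A,h)$. There is a polynomial $P$ of degree at most $\kappa$ such that*

$$
\mathbb E^{(n)}J=P(n)\quad\text{for all integers }n\ge r,\qquad \mathbb E_s\langle J\rangle=P(s).
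$$

*Proof.* Parametrize the data linearly by a standard Gaussian vector $\xi$, so that $H(\sigma)=\xi\cdot w(\sigma)$. Planting $\sigma$ as in (1) shifts $\xi$ by $w(\sigma)$. Let $\tilde J(y)=\mathbb EJ(\xi+y)$, with the spin arguments held fixed. If $\psi$ is smooth, and it and its derivatives grow at most exponentially, then

$$\mathbb E[J\psi]=\mathbb E[\tilde J(\nabla)\psi].$$

Indeed, for a Hermite polynomial $J$ this is repeated integration by parts.

Take $\psi=\mathcal Z^{s-r}\exp\sum_{a\le r}H(\sigma^a)$ and sum over $\sigma^1,\dots,\sigma^r$. We obtain $\mathbb E_s\langle J\rangle=P(s)$, where

$$
P(n)=\mathbb E_s\Big\langle\tilde J(\nabla_y)\Big[e^{y\cdot\sum_{a\le r}w(\sigma^a)}\langle e^{y\cdot w}\rangle^{n-r}\Big]_{y=0}\Big\rangle.
$$

Since $\langle e^{y\cdot w}\rangle=1$ at $y=0$, this is a polynomial in $n$ of degree at most $\kappa$. For integer $n\ge r$ it equals $\mathbb E_s\langle\tilde J(\sum_{a\le n}w(\sigma^a))\rangle=\mathbb E^{(n)}J$. ∎

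The degree of $P$ does not grow with $N$. The continuation from integer $n$ to $n=s$ therefore commutes with the limit $N\to\infty$.

### B. The state evolution equations

Consider a general AMP iteration, started from $z^0=h$:

$$
f^k=f_k(z^0,\dots,z^{k-1}),\qquad z^k=\beta Af^k-\beta^2\sum_{j=1}^{k-1}\operatorname{av}(\partial_jf_k)\,f^j. \tag{8}
$$

Its state evolution is the random vector

$$
Z=(Z_0,\dots,Z_t)=\frac{X_*}{\gamma_*}\,\mu+\mathcal N\Big(0,\;K-\frac{\mu\mu^\top}{\gamma_*}\Big), \tag{9}
$$

where the Gaussian term is independent of $(X_*,\sigma_*)$. The parameters are defined recursively. With $\mathsf f_k=f_k(Z_0,\dots,Z_{k-1})$ and $k,l\ge1$,

$$
\mu_0=K_{00}=\varepsilon,\qquad K_{0k}=0,\qquad \mu_k=\beta^2\mathbb E[\sigma_*\mathsf f_k],\qquad K_{kl}=\beta^2\mathbb E[\mathsf f_k\mathsf f_l]. \tag{10}
$$

The covariance in (9) is nonnegative at each step. Indeed, $\Gamma(\gamma_*)=q$ and the Cauchy–Schwarz inequality give

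$$
(\lambda\cdot\mu)^2=\Big(\varepsilon\lambda_0+\beta^2\mathbb E\Big[u(\gamma_*,X_*)\sum_{k\ge1}\lambda_k\mathsf f_k\Big]\Big)^2\le(\varepsilon+\beta^2q)\,\lambda^\top K\lambda. \tag{11}
$$

The law (9) imitates $\mu S+\mathcal N(0,K)$, where $S$ is a "sum of $s$ spins". To make this precise, define numbers $c_p,d_p$ by

$$
\sum_pc_p\frac{y^p}{p!}=\mathbb Ee^{(yX_*-y^2/2)/\gamma_*},\qquad \sum_pd_p\frac{y^p}{p!}=\mathbb E\,\sigma_*e^{(yX_*-y^2/2)/\gamma_*}.
$$

For a polynomial $\psi$, write $\mathbb E\psi(\mu y+\mathcal N(0,K))=\sum_p\psi_py^p$. Then

$$
\mathbb E\psi(Z)=\sum_p\psi_pc_p,\qquad \mathbb E[\sigma_*\psi(Z)]=\sum_p\psi_pd_p. \tag{12}
$$

This follows by comparing Taylor coefficients in $\mathbb Ee^{\lambda\cdot Z}=e^{\lambda^\top K\lambda/2}\sum_pc_p(\lambda\cdot\mu)^p/p!$ and in its analogue with $\sigma_*$.

In a one-step model with non-integer $s$, no random variable $S$ has the moments $c_p$. Otherwise $X_*$ would have the law of $\gamma_*S+\sqrt{\gamma_*}W$, and $\cosh^sx\propto\mathbb Ee^{xS-\gamma_*S^2/2}$ would be an entire function.

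### C. The rigorous approach

**Theorem 1 (State evolution at real rank).** *Let the $f_k$ be $C^1$ with bounded gradients. In the rank-$s$ model, for each fixed $t$, the empirical law of $(z_i^0,\dots,z_i^t,\sigma_i)_{i\le N}$ converges in probability, in 2-Wasserstein distance, to the law of $(Z,\sigma_*)$. The same holds if the averages in (8) are replaced by their limits $\mathbb E\partial_jf_k$.*

*Proof.* In Steps 1–3 the $f_k$ are polynomials.

**Step 1: integer rank.** Fix $n\ge1$ and condition on the replicas in the rank-$n$ model. Let $(x^1,\dots,x^n)=(\sigma_i^1,\dots,\sigma_i^n)$ for a uniformly chosen site $i$. Define

$$
\hat Z_0=\varepsilon\sum_ax^a+\xi_0,\qquad \hat Z_k=\beta^2\sum_aM_k(a)x^a+\xi_k,
$$

$$
M_k(a)=\hat{\mathbb E}[x^af_k(\hat Z)],\qquad Q_{kl}=\hat{\mathbb E}[f_k(\hat Z)f_l(\hat Z)].
$$

Here $\xi_0\sim\mathcal N(0,\varepsilon)$, $(\xi_k)_{k\ge1}\sim\mathcal N(0,\beta^2Q)$ and $i$ are independent, and $\hat{\mathbb E}$ averages over them. For every polynomial $\psi$,

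$$
\operatorname{av}\psi(z,\sigma^1)-\hat{\mathbb E}\psi(\hat Z,x^1)\to0\quad\text{in }L^2,\text{ uniformly in the replicas.} \tag{13}
$$

This is the usual spiked state evolution. We recall how it follows from the following form of the GOE theorem [12; 13, Theorem 4.3]. Suppose the side information is independent of the matrix and converges empirically with all moments, the nonlinearities are polynomials, and each input vector contains a fresh independent Gaussian term. Then all joint empirical moments of the side information and the AMP iterates converge in probability. The limiting iterates are centered Gaussian and independent of the side information, and their covariance is the limiting Gram matrix of the inputs.

To deduce (13), we may assume by compactness that the law of $(x^a)$ converges. Convergence in probability suffices, by hypercontractivity, because the averages are Gaussian polynomials of bounded degree. Add $\delta$ times a fresh Gaussian vector to each $f^k$. Replace the scalars $\operatorname{av}(\sigma^af^k)$ and $\operatorname{av}(\partial_jf_k)$ by free parameters $\theta$.

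For fixed $\theta$ and $\delta\ne0$, a triangular polynomial change of variables gives an AMP iteration for $A'$, so all averages converge. They are polynomials of bounded degree in $(\theta,\delta)$, so they converge locally uniformly in $(\theta,\delta)$. Substituting the true scalars one iteration at a time proves the analogue of (13) for $\delta\ne0$. Both the limit and the prediction are polynomials in $\delta$, which gives the case $\delta=0$.

**Step 2: expressions that vanish at $n=s$.** A *replica expression* is a formula built from constants and the multi-overlaps $\operatorname{av}(\sigma^{a_1}\cdots\sigma^{a_p})$ by addition, multiplication, and summation of labels over $\{1,\dots,n\}$. The constants may not depend on $n$ or $N$. By Wick's formula, $M_k(a)$, $Q_{kl}$ and $\hat{\mathbb E}\psi(\hat Z,x^a)$ are replica expressions.

Let $U$ have at most one free label, which we set to $1$. Split the sums according to the pattern $\pi$ of coincidences among the labels. By exchangeability,

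$$
\mathbb E^{(n)}U=\sum_\pi(n-1)(n-2)\cdots(n-r_\pi+1)\;\mathbb E_s\big\langle U_\pi(\sigma^1,\dots,\sigma^{r_\pi})\big\rangle, \tag{14}
$$

where each $U_\pi$ is bounded uniformly in $N$. This is a polynomial in $n$ of bounded degree. Let $\Lambda_NU$ be its value at $n=s$.

Put $S=\sum_{b\le n}\sigma^b$, $C_p=\operatorname{av}(S^p)$ and $D_p(a)=\operatorname{av}(\sigma^aS^p)$. Call an expression *null* if it is a finite sum of terms, each of which is a sum over labels of a product containing a factor $C_p-c_p$ or $D_p(a)-d_p$. The label $a$ may be free or summed. Null expressions stay null under multiplication by any replica expression and under summation of labels. We claim that

$$
\Lambda_NU\to0\quad\text{for every null }U\text{ with at most one free label}. \tag{15}
$$

To see this, split a term as in (14), but leave the sums inside the distinguished factor $S^p$ intact. For all large $n$ this gives a combination, with coefficients polynomial in $n$, of quantities

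$$\mathbb E^{(n)}\big[(D_p(j)-d_p)\,U_\pi\big],\qquad j\le r_\pi,$$

or their analogues with $C_p-c_p$. Let $e_p$ be the polynomial with $\mathbb Ee_p(\varepsilon y+\sqrt\varepsilon W)=y^p$. In the rank-$n$ model, $D_p(j)$ is the mean of $\operatorname{av}(\sigma^je_p(h))$ over the fresh noise. By Lemma 3, the displayed quantity is a polynomial in $n$ whose value at $s$ is

$$\mathbb E_s\big\langle\big(\operatorname{av}(\sigma^je_p(h))-d_p\big)U_\pi\big\rangle.$$

Since $(Z_0,\sigma_*)$ has the law of $(X_\varepsilon,\sigma_*)$, equation (12) gives $d_p=\mathbb E[\sigma_*e_p(X_\varepsilon)]$. So this value tends to zero by Lemma 2. The argument for $C_p$ is identical, and (15) follows.

**Step 3: continuation to real rank.** Write $\equiv$ for equality up to a null expression. We show by induction that

$$\beta^2M_k(a)\equiv\mu_k,\qquad \beta^2Q_{kl}\equiv K_{kl}.$$

Suppose this holds for $k,l\le t$, and let $\psi$ be a polynomial in $t+1$ variables. Expand $\hat{\mathbb E}\psi(\hat Z)$ and $\hat{\mathbb E}[x^a\psi(\hat Z)]$, and replace each factor $M$ or $Q$ by its constant. This changes them by null expressions, and it replaces $\hat Z$ by $\mu\sum_bx^b+\mathcal N(0,K)$. By (12),

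$$
\hat{\mathbb E}\psi(\hat Z)\equiv\sum_p\psi_pC_p\equiv\mathbb E\psi(Z),\qquad \hat{\mathbb E}[x^a\psi(\hat Z)]\equiv\sum_p\psi_pD_p(a)\equiv\mathbb E[\sigma_*\psi(Z)].
$$

Taking $\psi=f_{t+1}$ and $\psi=f_{t+1}f_l$ completes the induction.

Now let $\psi$ be a polynomial in $(z,\sigma)$, and put

$$
J=\big(\operatorname{av}\psi(z,\sigma^1)-\mathbb E\psi(Z,\sigma_*)\big)^2,\qquad U=\big(\hat{\mathbb E}\psi(\hat Z,x^1)-\mathbb E\psi(Z,\sigma_*)\big)^2.
$$

We have just shown that $U$ is null. By Lemma 3 and (14), $\mathbb E^{(n)}J-\mathbb E^{(n)}U$ is a polynomial in $n$ whose degree is bounded independently of $N$. By (13) it tends to zero at every positive integer, hence also at $n=s$. Therefore

$$\mathbb E_s\langle J\rangle=\Lambda_NU+o(1)\to0.$$

All empirical moments converge. The limit law is sub-Gaussian, so convergence holds in every Wasserstein distance.

**Step 4: Lipschitz nonlinearities.** For a large constant $L$, Cauchy–Schwarz gives

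$$\mathbb P_s(\|A\|>L)\le\frac{(\mathbb E\mathcal Z^{2s})^{1/2}}{\mathbb E\mathcal Z^s}\,\mathbb P(\|A\|>L)^{1/2}\to0,$$

since the ratio is $e^{O(N)}$.

For any $c,\delta>0$ there are polynomials $\tilde f_k$ with

$$|f_k-\tilde f_k|+|\nabla f_k-\nabla\tilde f_k|\le\delta e^{c|z|^2}.$$

To obtain them, cut off and mollify $f_k$, and expand $f_ke^{-c|z|^2}$ in Hermite functions. This series converges in the Schwartz topology.

The laws (9) are uniformly sub-Gaussian for bounded $(\mu,K)$. Fix $c$ small and let $\delta\to0$. By induction on $k$, the parameters (10) and the limiting Onsager coefficients of the polynomial iteration converge to those of the original one. Also $\mathbb E(f_k-\tilde f_k)^2(\tilde Z)\to0$.

Let $\tilde z^k$ be the polynomial iterates. We have

$$\|f^k-\tilde f^k\|\le\operatorname{Lip}(f_k)\sum_{j<k}\|z^j-\tilde z^j\|+\|(f_k-\tilde f_k)(\tilde z)\|,$$

and Step 3 controls the last term. If the theorem holds up to time $k-1$, then $\operatorname{av}(\partial_jf_k)\to\mathbb E\partial_jf_k$. Using (8) and $\|A\|\le L$, we find inductively that $N^{-1/2}\|z^k-\tilde z^k\|\to0$ in probability as $N\to\infty$ and then $\delta\to0$. This proves the theorem, for either choice of Onsager coefficients. ∎

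## IV. Behaviour and performance of ASP

### A. Optimality and the Nishimori condition

Set $\gamma_0=\varepsilon$ and $\gamma_{t+1}=\varepsilon+\beta^2\Gamma(\gamma_t)$. This sequence increases and stays below $\gamma_*$, because $\Gamma$ is strictly increasing and $\Gamma(\gamma_*)=q$. Start from $\hat x^0=0$ and $T^0=h$, and iterate

$$
\hat x^{t+1}=u(\gamma_t,T^t),\qquad T^{t+1}=h+\beta A\hat x^{t+1}-\beta^2\operatorname{av}\big(u_x(\gamma_t,T^t)\big)\,\hat x^t. \tag{16}
$$

In a one-step model this is the ASP algorithm of [1] for Ising spins, with the field $h$ added. The matrix $S/\sqrt N$ of [1] is our $\beta A$, with $S_{ij}^2$ replaced by its mean. Writing $v$ for their $V^{(0)}$, their updates are

$$
\hat x=[\tanh]_{T,v},\qquad \Delta^{(0)}=[\tanh^2]_{T,v}-\hat x^2,\qquad \Delta^{(1)}=1-[\tanh^2]_{T,v},\qquad v\leftarrow\beta^2\operatorname{av}(\Delta^{(0)}).
$$

They agree with (16) when $v^t=\gamma_*-\gamma_t$, since then $u_x=\Delta^{(1)}+s\Delta^{(0)}$. We check below that the update of $v$ produces these values when started at $v^0=\beta^2q$. If the model is not one-step, (16) is ASP with further levels of RSB inside each state, encoded by $\Phi(\gamma_*,\cdot)$ in place of $\log\cosh$.

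A *first-order method with $t$ steps* computes $y^0=h$ and $y^k=Ag_k(y^0,\dots,y^{k-1})$ for $k\le t$. It outputs $g_{t+1}(y^0,\dots,y^t)$. The $g_k$ are Lipschitz, and neither they nor $t$ depend on $N$. For an estimator $x$, let $\mathrm{MSE}(x)=N^{-1}\mathbb E_s\langle\|x-\sigma\|^2\rangle$.

**Theorem 2 (The Nishimori line of ASP).** *The following hold in the rank-$s$ model.*

*(i) The empirical law of $(T^0,\dots,T^t,\sigma)$ converges to the law of $(X_{\gamma_0},\dots,X_{\gamma_t},\sigma_*)$. Thus the ASP denoiser is the conditional mean of the signal given all past fields, and, in probability,*

$$\lim_N\operatorname{av}(\sigma\hat x^{t+1})=\lim_N\operatorname{av}\big((\hat x^{t+1})^2\big)=\Gamma(\gamma_t).$$

*(ii) The output $x$ of any first-order method with $t$ steps satisfies*

$$\liminf_N\mathrm{MSE}(x)\ge1-\Gamma(\gamma_t)=\lim_N\mathrm{MSE}(\hat x^{t+1}).$$

*(iii) As $t\to\infty$, we have $\gamma_t\to\gamma_*$ and $\Gamma(\gamma_t)\to q$.*

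*Proof of (i).* Iteration (16) has the form (8), with $f^k=\hat x^k$ and $T^k=z^0+z^k$ for $k\ge1$. Assume the claim up to time $t$. For $1\le k\le l\le t+1$, the martingale property gives

$$\mathbb E[\sigma_*\mathsf f_k]=\mathbb E[\mathsf f_k\mathsf f_l]=\Gamma(\gamma_{k-1}).$$

By (9) and (10), the limiting fields are Gaussian given $(X_*,\sigma_*)$. Their means are $\gamma_kX_*/\gamma_*$ and their covariances are $\gamma_k-\gamma_k\gamma_l/\gamma_*$ for $0\le k\le l\le t+1$. This is the Brownian bridge, as required.

In a one-step model it follows that

$$\beta^2\operatorname{av}(\Delta^{(0),t+1})\to\beta^2\big(\mathbb E\tanh^2X_*-\Gamma(\gamma_t)\big)=\gamma_*-\gamma_{t+1}.$$

The survey averages are Lipschitz in $(T,v)$. The comparison in Step 4 therefore shows that the data-driven update of $v$ gives the same limits. ∎

*Proof of (ii).* Since $\|A\|$ is bounded with high probability, we may take the $g_k$ smooth. Subtracting the limiting Onsager terms from $\beta y^k$ is an invertible triangular Lipschitz change of variables. So we may assume that the method has the form (8).

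Let $\gamma^{(k)}$ be the least $\gamma$ such that $\mu\mu^\top\preceq\gamma K$ on the coordinates $0,\dots,k$. Then $\gamma^{(0)}=\varepsilon$, and $\gamma^{(k)}\le\gamma_*$ by (11). For $\gamma=\gamma^{(k)}$, comparing conditional means and covariances given $X_*$ shows that

$$(Z_0,\dots,Z_k)\overset d=\frac{X_\gamma}\gamma\,\mu+\mathcal N\Big(0,\;K-\frac{\mu\mu^\top}\gamma\Big)$$

jointly with $\sigma_*$, with an independent Gaussian term. Hence any function $g$ of these coordinates satisfies

$$
(\mathbb E[\sigma_*g])^2=(\mathbb E[u(\gamma,X_\gamma)g])^2\le\Gamma(\gamma^{(k)})\,\mathbb Eg^2. \tag{17}
$$

Repeating (11) with this bound gives $\gamma^{(k+1)}\le\varepsilon+\beta^2\Gamma(\gamma^{(k)})$, so $\gamma^{(t)}\le\gamma_t$. By (17), $\mathbb E(\sigma_*-g)^2\ge1-\Gamma(\gamma_t)$. Theorem 1 and Fatou's lemma give the lower bound. ASP attains it by (i) and bounded convergence. ∎

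### B. Absence of a hard phase

The limit of $\gamma_t$ is a zero of $F$ in $[\varepsilon,\gamma_*]$. Part (iii) of Theorem 2 therefore follows from the next lemma.

**Lemma 4.** *We have $F>0$ on $[0,\gamma_*)$. For $s<1$ this holds for any order parameter equal to $s$ on $[0,\gamma_*)$ with $F(\gamma_*)=0$ and $F'(\gamma_*)\le0$.*

*Proof for $s<1$.* By Appendix B, there is $\gamma'\in[0,\gamma_*]$ such that $F$ is concave on $[0,\gamma']$ and strictly convex on $[\gamma',\gamma_*]$. On $[\gamma',\gamma_*)$ it lies strictly above its tangent at $\gamma_*$, so it is positive. On $[0,\gamma')$ it is positive by concavity, since $F(0)>0$ and $F(\gamma')\ge0$.

*Proof for $s>1$.* Put $w=u_x+su^2$ and $\mathcal L=\partial_\gamma+\frac12\partial_x^2+su\,\partial_x$. Differentiating (2) gives

$$\mathcal Lu_{xx}=-3su_xu_{xx},\qquad \mathcal Lw_x=-su_xw_x.$$

Both $u_{xx}$ and $w_x$ are bounded and vanish at $x=0$. At time $\gamma_*$ we have $u_x=\operatorname{sech}^2x$ and $w=1+(s-1)\tanh^2x$. By the maximum principle, $u_x$ is nonincreasing and $w$ is nondecreasing in $|x|$ at all earlier times. Chebyshev's association inequality gives

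$$\Gamma'=\mathbb Eu_x^2\le\mathbb E[u_xw]\le\mathbb Eu_x\,\mathbb Ew=(\chi-s\Gamma)\chi.$$

Cauchy–Schwarz and (6) give $\gamma\chi^2\le\Gamma\,(1+s\gamma\chi)$, that is, $\gamma(\chi-s\Gamma)\chi\le\Gamma$. Hence $\gamma\Gamma'\le\Gamma$, and so $\Gamma(\gamma)\ge q\gamma/\gamma_*$. Thus $F$ dominates an affine function that is positive at $0$ and vanishes at $\gamma_*$. ∎

### C. Phase diagram and convergence to the magnetizations

The last result gives an algorithmic meaning to the type II eigenvalue of [1], evaluated on the field distribution of the rank-$s$ model.

**Theorem 3 (When ASP computes the magnetizations).**

*(i) For $s<1$, the model is one-step if and only if some $r\in(0,1)$ satisfies*

$$
r=[\tanh^2]_{0,\varepsilon+\beta^2r},\qquad \lambda_{\rm II}:=1-\beta^2[\operatorname{sech}^4]_{0,\varepsilon+\beta^2r}\ge0. \tag{18}
$$

*In that case $q=r$.*

*(ii) In a one-step model, and in particular for $s>1$,*

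$$\lim_{t\to\infty}\lim_{N\to\infty}\frac1N\mathbb E_s\|\hat x^t-\langle\sigma\rangle\|^2=0.$$

*For each $t$, the empirical law of $(T_i^t,\langle\sigma_i\rangle)$ converges to the law of $(X_{\gamma_t},\tanh X_*)$. So the limiting law of the true magnetization, given the field $T$, is the ASP survey: the law of $\tanh(T+\sqrt{v^t}W)$ reweighted by $\cosh^s(T+\sqrt{v^t}W)$.*

*(iii) If the model is not one-step, the output $x$ of every first-order method satisfies*

$$\liminf_N\frac1N\mathbb E_s\|x-\langle\sigma\rangle\|^2\ge\frac1{1-s}\int_{\gamma_*}^{\bar\gamma}(1-\zeta)\Gamma'\,d\gamma>0.$$

*Iteration (16) attains this bound as $t\to\infty$.*

*Proof.* (i) Necessity is Lemma 1. Conversely, let $r$ satisfy (18), and let $\zeta$ jump from $s$ to $1$ at $\gamma_*=\varepsilon+\beta^2r$. Then $F(\gamma_*)=0$ and $F'(\gamma_*)\le0$, so $F>0$ before $\gamma_*$ by Lemma 4.

After $\gamma_*$ we have $u=\tanh$, and $X_\gamma$ has density $k(x)\cosh x$. Here $k$ is a multiple of a Gaussian convolution of $\cosh^{s-1}(x)e^{-x^2/2\gamma_*}$, so it is even and log-concave. Itô's formula and the identity $(\operatorname{sech}^3\tanh)'=\operatorname{sech}^3(1-4\tanh^2)$ give

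$$
\Gamma''=2\int\operatorname{sech}^3(3\tanh^2-1)\,k\le2\int\operatorname{sech}^3\tanh\cdot k'\le0.
$$

Thus $F\le0$ after $\gamma_*$, and $\zeta$ is the minimizer by Lemma 1.

(ii) and (iii). Lemma 3 gives $\mathbb E_s\langle\operatorname{av}(h\sigma)\rangle=\varepsilon\big(1+(s-1)\mathbb E_s\langle R_{12}\rangle\big)$. The left side tends to $\varepsilon\chi$, by Lemma 2 and (6). Hence $\mathbb E_s\langle R_{12}\rangle$ has a limit $\bar q$, and

$$1+(s-1)\bar q=\chi=\mathbb Eu_x(\gamma_*,X_*)+sq.$$

In a one-step model $\mathbb Eu_x(\gamma_*,X_*)=1-q$, so $\bar q=q$. In general, for $s<1$, integrate (5) from $\gamma_*$ to $\bar\gamma$, where $u_x=1-u^2$. This gives

$$(1-s)(\bar q-q)=\int_{\gamma_*}^{\bar\gamma}(1-\zeta)\Gamma'\,d\gamma.$$

For any estimator $x$,

$$N^{-1}\mathbb E_s\|x-\langle\sigma\rangle\|^2=\mathrm{MSE}(x)-1+\mathbb E_s\langle R_{12}\rangle.$$

The error statements now follow from Theorem 2. For the survey, apply Theorem 2(i) to $(T^t,\hat x^{t'+1})$ and let $t'\to\infty$, using $u(\gamma_{t'},X_{\gamma_{t'}})\to\tanh X_*$ in $L^2$. ∎

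Condition (18) is Kondor's stability condition [5], here with a Gaussian field. Its sharpness at $s=0$ is due to Chen [19].

Both phases occur at low temperature. For $s<1$,

$$
\tfrac12e^{-s^2\gamma/2}\,\mathbb E\operatorname{sech}^4(\sqrt\gamma W)\le[\operatorname{sech}^4]_{0,\gamma}\le[\operatorname{sech}^2]_{0,\gamma}\le2e^{-s^2\gamma/2}.
$$

The lower bound shows that (18) fails for large $\beta$ when $s=O(1/\beta)$. The upper bound shows that (18) has a solution $r\ge1/2$, for every $\varepsilon>0$, whenever

$$\beta^2\ge2\qquad\text{and}\qquad s\ge\frac{2\sqrt{\log(2\beta^2)}}\beta.$$

So for any fixed $s\in(0,1)$, however small, ASP computes the magnetizations of the rank-$s$ model at all sufficiently low temperatures, to any fixed accuracy, in $O(N^2)$ operations.

## V. Conclusions and open questions

On its Nishimori line, the Parisi parameter of ASP is the rank of the planted signal, continued to real values. In the one-step phase the survey describes the algorithm's uncertainty about the true magnetizations, and its variance $v^t$ decreases to zero as the algorithm learns them.

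Several questions remain.

- Our results require $\varepsilon>0$. At $\varepsilon=0$ a spectral initialization should replace the side information.
- Lemma 3 also holds for negative $s$, which arises in [1], but we have not proved Lemma 2 there.
- Reweighting by $\mathcal Z^s$ is a soft way of conditioning on a large free energy. Hard conditioning would require a quantitative form of Theorem 1.
- Theorem 3(iii) concerns first-order methods only. We do not know whether it extends to all polynomial-time algorithms.

## Appendix A: The free energy for $s>1$

We prove (7) for $s>1$. The formula is a variant of Talagrand's [8]. The proof combines a Ghirlanda–Guerra identity with adaptive interpolation [20].

Add $\lambda Y+\sqrt\delta\,g\cdot\sigma$ to $H$, with $g$ an independent standard Gaussian vector, and replace $\beta^2$ by $\alpha$. Let $\phi(\alpha,\delta)=(sN)^{-1}\log\mathbb E\mathcal Z^s$. Averages and variances below refer to $\mathbb E_s\langle\cdot\rangle$ for this Hamiltonian. With $m=\mathbb E_s\langle R_{12}\rangle\in[0,1]$, integration by parts gives

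$$
\partial_\alpha\phi=\tfrac14\big(1+(s-1)\mathbb E_s\langle R_{12}^2\rangle\big),\qquad \partial_\delta\phi=\tfrac12\big(1+(s-1)m\big).
$$

Along a path $\alpha=\beta^2(1-\tau)$, $\dot\delta=\beta^2r(\tau)$, $\delta(0)=\delta_0$, we obtain

$$
\phi(\beta^2,\delta_0)=\phi(0,\delta(1))+\frac{\beta^2}4\int_0^1\Big((1-r)^2-sr^2+(s-1)\mathbb E_s\langle(R_{12}-r)^2\rangle\Big)d\tau. \tag{19}
$$

Let $\mathcal P_\lambda(r)=\phi(0,\beta^2r)+\frac{\beta^2}4((1-r)^2-sr^2)$. It does not depend on $N$, and $\mathcal P_0$ is (4). Constant paths give $\phi(\beta^2,0)\ge\max_{[0,1]}\mathcal P_\lambda$.

For the upper bound put $L=\operatorname{av}(g\sigma^1)$. Since $s>1$,

$$
\frac{\partial\phi}{\partial\sqrt\delta}=\sqrt\delta\big(1+(s-1)m\big),\qquad \frac{\partial^2\phi}{(\partial\sqrt\delta)^2}=N\Big(\mathbb E_s\big[\langle L^2\rangle-\langle L\rangle^2\big]+s\operatorname{Var}\langle L\rangle\Big)\ge N\operatorname{Var}L.
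$$

Fix $\eta>0$. For $\delta\in[\eta,\beta^2+2\eta]$ it follows that $\partial_\delta m\ge-s/(2\eta(s-1))$. It also follows that the integral of $\operatorname{Var}L$ over this interval is $O(1/N)$, uniformly in $\alpha$.

Another integration by parts gives

$$
\operatorname{Cov}(L,R_{12})=\sqrt\delta\,\big(\operatorname{Var}R_{12}+(s-2)\operatorname{Cov}(R_{12},R_{13})\big)\ge\sqrt\delta\,\min(1,s-1)\operatorname{Var}R_{12}.
$$

Here we used $0\le\operatorname{Cov}(R_{12},R_{13})\le\operatorname{Var}R_{12}$, which holds because the two overlaps are i.i.d. given the data and $\sigma^1$. By Cauchy–Schwarz, $\int\operatorname{Var}R_{12}\,d\delta=O_\eta(1/N)$ over the same interval.

Now choose the path solving $\dot\delta=\beta^2m$, and average (19) over $\delta_0\in[\eta,2\eta]$. The lower bound on $\partial_\delta m$ bounds $\partial\delta(\tau)/\partial\delta_0$ below by a positive constant independent of $N$. So the variance term contributes $O_\eta(1/N)$. Since $(1-r)^2-sr^2$ is concave and $\phi$ is Lipschitz in $\delta$, Jensen's inequality gives

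$$\phi(\beta^2,0)\le\max\mathcal P_\lambda+O(\eta)+O_\eta(1/N).$$

Hence $\phi(\beta^2,0)\to\max\mathcal P_\lambda$. As the maximizer at $\lambda=0$ is unique, the derivative of the maximum there is $\partial_\lambda\mathcal P_\lambda(q)|_{\lambda=0}=y_0$. This proves (7).

Finally, $\max\mathcal P_0$ is a limit of convex functions of $\sqrt\varepsilon$, so it is differentiable outside a countable set. At any maximizer $r$ we have $\partial_\varepsilon\mathcal P_0(r)=\frac12(1+(s-1)r)$. The maximizer is therefore unique at each point of differentiability.

## Appendix B: The shape of $\Gamma$ for $s<1$

Let an order parameter equal $s$ on $[0,\gamma_*)$. We show that $\Gamma''=0$ implies $\Gamma'''>0$ on $(0,\gamma_*)$. Then $\Gamma''$ has at most one zero, where it passes from negative to positive, as used in Lemma 4. This is Lopatto's crossing property [17]. We include the calculation for our case, where the density $p$ is explicit.

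Define

$$
\rho=-\frac{u_{xx}}{2u_x},\qquad j=\rho_x-su_x,\qquad e=\rho j-j_x,\qquad \ell=\rho-su+\frac x\gamma.
$$

Proposition 3.1 of [17], valid for every order parameter, gives for $x\ge0$

$$su\le\rho\le1,\qquad 0\le j\le1-s,\qquad 0\le e\le3(1-s).$$

In particular $\rho,\rho_x,\ell,\ell_x>0$ for $x>0$.

Put $\omega=u_x^2p$ and $\varphi=2\rho^2-su_x$. Itô's formula gives $\Gamma''=4\int_0^\infty\omega\varphi\,dx$. For $\mathcal D=\partial_\gamma-(\rho-su)\partial_x$, equation (2) gives $\mathcal Du=0$. Using $\mathcal D(f_x)=(\mathcal Df)_x+jf_x$, we find

$$
\mathcal Du_x=ju_x,\qquad \mathcal D\rho=\rho j-\tfrac12j_x,\qquad \mathcal D\varphi=j\varphi+2\rho e.
$$

The formula for $p$ gives $\mathcal D\log p=\frac12(\ell^2-\rho^2-su_x-1/\gamma)$. Since $\partial_\gamma\int f=\int(\mathcal Df-jf)$,

$$
\tfrac14\Gamma'''=\int_0^\infty\omega\,(\varphi\,\Theta+2\rho e),\qquad \Theta=2j+\mathcal D\log p,\qquad \Theta_x=\ell\ell_x+\rho j-2e.
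$$

All boundary terms at infinity vanish by the Gaussian decay of $p$.

Suppose $\Gamma''(\gamma)=0$, and let $\tau(x)=\int_x^\infty\omega\varphi$. Then $\tau(0)=0$. Since $\varphi$ is strictly increasing on $(0,\infty)$, we have $\tau>0$ there. Integration by parts gives

$$
\tfrac14\Gamma'''=\int_0^\infty\Big(\tau\,(\ell\ell_x+\rho j)+2e\,(\omega\rho-\tau)\Big)dx.
$$

It remains to show that $\omega\rho\ge\tau$. The difference vanishes at $0$ and at $\infty$, and

$$(\omega\rho-\tau)_x=\omega\,\big(j-\rho(\rho+\ell)\big).$$

The factor in parentheses is nonincreasing, because its derivative is at most $j_x-\rho\rho_x\le-e\le0$. So $\omega\rho-\tau$ first increases and then decreases, and is nonnegative. Therefore $\Gamma'''>0$. ∎
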